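# Hamiltonian Monte Carlo on ReLU Neural Networks Runs a Thermostat at the Wrong Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the collective effect of ReLU activation switches on a leapfrog Hamiltonian Monte Carlo (HMC) trajectory for the hidden layer of a wide Bayesian network. The trajectory is deterministic, but the switches act on the training residuals as a heat bath. As the width grows, the energies of the residual modes converge to independent Cox–Ingersoll–Ross diffusions with explicit friction. Their temperature is $1-h^2/6$ instead of $1$, where $h$ is the step size times the frequency of the mode. For smooth activations, the same energies are conserved. We deduce the limit law of the energy error, which is not Gaussian, and show that the extra cost of ReLU is governed by the effective rank of the neural tangent kernel rather than the number of parameters.

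## 1 Introduction

Hamiltonian Monte Carlo is the reference sampler for Bayesian neural networks (Neal, 2011), and its usual tuning rules come from smooth product targets (Beskos et al., 2013). Dinh, Ho and Nguyen (2024) showed that ReLU networks fall outside this theory. Each time a neuron switches on or off, a leapfrog step of size $\epsilon$ typically makes an energy error of order $\epsilon$. For a proxy target with $d$ independent non-smooth coordinates, they obtained the step size $d^{-1/2}$ and the optimal acceptance rate $0.45$. They also observed numerically that acceptance decays with trajectory length for ReLU networks, but not for sigmoid networks.

In the proxy, the coordinates do not interact. In a network, every switch perturbs the training residuals, and the residuals drive every neuron. What do the switches, taken together, do to the trajectory?

We show that they thermalize it. The residuals of a wide network oscillate rapidly, and the switches supply these oscillations with both noise and friction. The leapfrog grid upsets the balance between the two, so the residuals relax to a temperature that differs from that of the posterior. Meanwhile the total energy drifts upward.

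**Our contributions.**

- We prove a diffusion limit for the residual energies along a single trajectory, with explicit friction and temperature. Friction and noise both vanish for smooth activations (Theorem 3.1).
- We find the limit law of the energy error on the network posterior itself, for step sizes up to the linear stability limit (Theorem 3.3).
- We bound the limiting acceptance probability from both sides. The price of ReLU is the fourth root of the effective rank of the tangent kernel, and the $0.45$ rule is recovered when this rank is large (Proposition 3.4).

These results concern one hidden layer, a fixed set of linearly independent inputs, and HMC moves of the hidden weights given the output weights.

**Related works.** The closest work is Dinh et al. (2024). Its scaling result, like those of Beskos et al. (2013) and Dobson et al. (2026), rests on a central limit theorem over components. Beskos et al. (2018) study random-walk Metropolis on ridged targets. Tran and Kleppe (2025) avoid switching errors by locating each switch. Hron et al. (2022), Pezzetti et al. (2025) and Tiwary et al. (2026) study sampling for wide networks through reparametrizations or functional inequalities, without analyzing leapfrog errors at switches.

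Near-conservation of oscillatory energies in smooth systems is classical (Hairer et al., 2006). So is the derivation of Langevin dynamics from a mechanical bath (Ford et al., 1965; Holley, 1971; Dürr et al., 1981), from which we borrow the idea of treating particles that have not yet collided as fresh randomness. Discretized baths appear in Stuart and Warren (1999), and non-Gibbs steady states under periodic driving in Kohn (2001). We are not aware of earlier work that identifies such a bath in a ReLU posterior.

## 2 Hamiltonian Monte Carlo for Wide Networks and Its Stiff Modes

**Bayesian neural networks.** Consider

$$f(x)=m^{-1/2}\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),$$

with a standard normal prior on all weights. Hidden biases are included by appending a constant to $x$. The activation is either ReLU or *smooth*, meaning non-constant with bounded derivatives of all positive orders. We observe $(x_i,y_i)_{i\le n}$ with Gaussian noise of standard deviation $s$, and write $R_i=(f(x_i)-y_i)/s$ for the residuals.

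**Leapfrog HMC.** Draw $(a,q)$ from the posterior, where $q=(w_1,\dots,w_m)$, and draw $p\sim\mathcal N(0,I)$. Holding $a$ fixed, set

$$H(q,p)=U(q)+\tfrac12|p|^2,\qquad U(q)=\tfrac12|q|^2+\tfrac12|R|^2.$$

The vector $a$ is conditionally Gaussian and can be resampled exactly between trajectories. The leapfrog iterates are

$$q^{k+1}=q^k+\epsilon p^k-\tfrac{\epsilon^2}{2}\nabla U^k,\qquad p^{k+1}=p^k-\tfrac\epsilon2(\nabla U^k+\nabla U^{k+1}),$$

where a superscript denotes the step. After $L$ steps, the proposal is accepted with probability $\min(1,e^{-\Delta H})$, where $\Delta H=H^L-H^0$. We let $m\to\infty$ under the following assumption.

**(A1)** The inputs are fixed and linearly independent. The labels may depend on $m$ but stay bounded. The noise level satisfies $s\to0$ and $\inf_m s\sqrt m>0$. The step size is $\epsilon=\ell s$ with $\ell$ fixed, and the travel time $T\in(0,\pi)$ is fixed.

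The unnormalized network $\sum_j a_j\sigma(w_j\cdot x)$ with fixed labels and fixed noise $s_0$ is the case $s=s_0/\sqrt m$. This is the parametrization of Dinh et al. (2024). The time $\pi$ is the U-turn time of the prior. We write $K=\lceil T/\epsilon\rceil$.

**Stiff modes.** Let $J=\partial R/\partial q$, $V=\epsilon Jp$ and $G_{ii'}=x_i\cdot x_{i'}$. The empirical and limiting tangent kernels (Jacot et al., 2018) are

$$\hat\Theta=s^2JJ^\top,\qquad \Theta_{ii'}=G_{ii'}\,\mathbb E[\sigma'(u_i)\sigma'(u_{i'})],\quad u\sim\mathcal N(0,G).$$

The matrix $\Theta$ is positive definite. Let $\lambda_\alpha$ be its eigenvalues and $e_\alpha$ orthonormal eigenvectors. A Greek subscript denotes a coordinate in this basis. Define

$$h_\alpha=\ell\sqrt{\lambda_\alpha}=2\sin(\theta_\alpha/2),\qquad c_\alpha=\cos(\theta_\alpha/2),\qquad P_\alpha=V_\alpha/h_\alpha,$$

$$A_\alpha=c_\alpha R_\alpha+\mathrm iP_\alpha,\qquad E_\alpha=\tfrac12|A_\alpha|^2.$$

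**(A2)** The eigenvalues are distinct, and every $h_\alpha<2$, so that $\theta_\alpha\in(0,\pi)$.

If $R$ were linear in $q$ with kernel $\Theta$ and there were no prior force, each step would multiply $A_\alpha$ by $e^{-\mathrm i\theta_\alpha}$ and conserve the mode energy $E_\alpha$. The condition $h_\alpha<2$ is the stability condition for that linear problem.

## 3 Thermalization and Efficiency of Leapfrog HMC on ReLU Networks

Set $\Gamma=\pi^{-1}\operatorname{diag}(|x_i|^2)$ for ReLU and $\Gamma=0$ for smooth activations. The *friction* and *temperature* of mode $\alpha$ are

$$\gamma_\alpha=\frac{e_\alpha^\top\Gamma e_\alpha}{\lambda_\alpha},\qquad \kappa_\alpha=1-\frac{h_\alpha^2}{6}.$$

**Theorem 3.1.** *Assume (A1) and (A2). The initial values $R^0_\alpha,P^0_\alpha$ converge in law to independent standard normals. Jointly with them, the processes $(E_\alpha^{\lfloor t/\epsilon\rfloor})_{t\le T}$ converge in law to the solutions of*

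$$dE_\alpha=\gamma_\alpha(\kappa_\alpha-E_\alpha)\,dt+\sqrt{2\gamma_\alpha\kappa_\alpha E_\alpha}\,dB_\alpha,\tag{1}$$

*where the $B_\alpha$ are independent Brownian motions. For smooth activations the limits are constant in time.*

Equation (1) is the Cox–Ingersoll–Ross equation. It describes the energy of a fast oscillator under a Langevin thermostat at temperature $\kappa_\alpha$. The proof is in Appendices A.2–A.4.

**Analysis of a single step.** The nonlinearity within a step is measured by two Taylor remainders,

$$\xi_k^+=R^{k+1}-R^k-J^k(q^{k+1}-q^k),\qquad \xi_k^-=R^k-R^{k+1}-J^{k+1}(q^k-q^{k+1}).$$

Let $u^k_{ji}=w^k_j\cdot x_i$, and let $\mathbf 1^k_{ji}$ indicate that $u_{ji}$ changes sign between steps $k$ and $k+1$.

**Lemma 3.2.** *Let $F^k=\ell^2(\hat\Theta^k-\Theta)R^k+\epsilon^2J^kq^k$. Then*

$$R^{k+1}-R^k=V^k-\tfrac12(\ell^2\Theta R^k+F^k)+\xi_k^+=V^{k+1}+\tfrac12(\ell^2\Theta R^{k+1}+F^{k+1})-\xi_k^-,\tag{2}$$

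$$\Delta H=\sum_\alpha Q^L_\alpha+\frac{\epsilon^2}{8}\big(|\nabla U^L|^2-|\nabla U^0|^2\big),\qquad Q_\alpha^L=\frac12\sum_{k<L}\big(R^k_\alpha\xi^+_{k,\alpha}-R^{k+1}_\alpha\xi^-_{k,\alpha}\big).\tag{3}$$

*For ReLU, $\epsilon^2J^kq^k=\epsilon^2R^k+\epsilon\ell y$, and*

$$\xi^+_{k,i}=\frac{\ell}{\epsilon\sqrt m}\sum_ja_j|u_{ji}^{k+1}|\mathbf 1^k_{ji},\qquad \xi^-_{k,i}=\frac{\ell}{\epsilon\sqrt m}\sum_ja_j|u_{ji}^{k}|\mathbf 1^k_{ji}.\tag{4}$$

The proof is in Appendix A.1. Informally, each input sees about $m/\pi$ switches per unit time. Each contributes a term of size $m^{-1/2}$ and random sign to (4), which produces the noise. A neuron about to switch off has been feeling the oscillating force from that input, whereas a neuron about to switch on has not. This imbalance produces the friction.

**The energy error.** The error also depends on the final phases of the modes. We therefore jitter the number of steps, as is common in practice.

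**(A3)** The number of steps $L\le K$ is independent of the state, $\epsilon L\to T$ in probability, and the total variation distance between the laws of $L$ and $L+1$ tends to zero. The numbers $\theta_1,\dots,\theta_n,2\pi$ are rationally independent. Finally, $s^4m\log m\to0$.

For example, $L$ may be uniform on the integers in $[K-\sqrt K,K]$. Rational independence excludes only countably many $\ell$, because each nontrivial integer combination of the $\theta_\alpha$ is a non-constant analytic function of $\ell$. The last condition makes the integration error of the prior negligible. It holds for the unnormalized network.

**Theorem 3.3.** *Assume (A1)–(A3). Let $(R_\alpha(0),P_\alpha(0),E_\alpha)$ be the limit in Theorem 3.1, and define*

$$c_\alpha R_\alpha(T)+\mathrm iP_\alpha(T)=\sqrt{2E_\alpha(T)}\,e^{\mathrm i\varphi_\alpha}$$

*with independent uniform phases $\varphi_\alpha$. Then $\Delta H$ converges in law to*

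$$\Delta_\infty=\sum_\alpha\frac{h_\alpha^2}{24\kappa_\alpha}\Big[R_\alpha^2-2P_\alpha^2\Big]_0^T+\frac{\mathcal V}{2}+\sqrt{\mathcal V}\,Z,$$

*where $Z$ is an independent standard normal and*

$$\mathcal V=\sum_\alpha\mathcal V_\alpha(T),\qquad \mathcal V_\alpha(t)=\frac{\gamma_\alpha h_\alpha^2}{6c_\alpha^2\kappa_\alpha}\int_0^tE_\alpha(t')\,dt'.$$

The proof is in Appendix A.5. For smooth activations, $\mathcal V=0$ and the law does not depend on $T$. For ReLU, $\mathcal V$ accumulates along the trajectory. This is the qualitative contrast reported by Dinh et al. (2024), although their experiments do not satisfy all our assumptions.

**Tuning HMC on ReLU networks.** By Theorem 3.3, the mean acceptance probability converges to $\operatorname{acc}(\ell)=\mathbb E\min(1,e^{-\Delta_\infty})>0$.

**Proposition 3.4.** *The following hold, with a universal constant $C$.*

(a) $\operatorname{acc}(\ell)\le\exp\big(-\ell^4\operatorname{tr}\Theta^2/384-T\ell^2\operatorname{tr}\Gamma/48\big)$.

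(b) $\operatorname{acc}(\ell)\ge1-C\big(\ell^4\operatorname{tr}\Theta^2+T\ell^2\operatorname{tr}\Gamma\big)^{1/2}$.

(c) *Along any sequence of datasets and step sizes with $\ell^4\operatorname{tr}\Theta^2\to0$ and $T\ell^2\operatorname{tr}\Gamma/6\to v$, we have $\operatorname{acc}(\ell)\to2\Phi(-\sqrt v/2)$, where $\Phi$ is the normal c.d.f.*

The proof is in Appendix A.6. By (a) and (b), the largest stable step that achieves a fixed acceptance rate has

$$\ell\asymp\min\big\{(\operatorname{tr}\Theta^2)^{-1/4},\ (T\operatorname{tr}\Gamma)^{-1/2}\big\}.$$

Smooth networks face only the first constraint. For ReLU, $\operatorname{tr}\Gamma=\frac2\pi\operatorname{tr}\Theta$, so the switches multiply the cost by a factor of order

$$\max\big\{1,\ \sqrt T\,n_{\rm eff}^{1/4}\big\},\qquad n_{\rm eff}=\frac{(\operatorname{tr}\Theta)^2}{\operatorname{tr}\Theta^2}\le n.$$

The corresponding factor in the product proxy is $d^{1/4}$.

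## 4 Examples

We evaluate the limits for ReLU and unit-norm inputs, where $\gamma_\alpha=1/(\pi\lambda_\alpha)$.

**Nearly orthogonal inputs.** Here $\Theta\approx I/2$, so every mode has friction close to $2/\pi$, and $n_{\rm eff}\approx n$. For large $n$, Proposition 3.4(c) applies with $v\propto\ell^2$. This is the acceptance curve from which Dinh et al. (2024) derived the value $0.45$.

**Correlated inputs.** If all inner products are at least $\varrho>0$, then every entry of $\Theta$ is at least $\varrho/4$. Hence $n_{\rm eff}\le4/\varrho^2$, and the switches cost a bounded factor however large $n$ is.

## 5 Conclusions and Future Works

In a wide ReLU network, the activation switches form a heat bath for the residuals. Its friction and temperature determine the leapfrog energy error. Our proof uses the fact that, once the initial outputs and their velocities are prescribed, a switching time has no influence on the residuals until the switch occurs. This fails when the output weights move during the trajectory. The argument also needs linearly independent inputs and $T<\pi$. We leave these extensions, and deeper networks, open.

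## References

- Beskos, Pillai, Roberts, Sanz-Serna and Stuart (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19.
- Beskos, Roberts, Thiery and Pillai (2018). Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* 28.
- Dinh, Ho and Nguyen (2024). Hamiltonian Monte Carlo on ReLU neural networks is inefficient. *NeurIPS*.
- Dobson, Sanz-Serna and Zygalakis (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.
- Dürr, Goldstein and Lebowitz (1981). A mechanical model of Brownian motion. *Comm. Math. Phys.* 78.
- Ford, Kac and Mazur (1965). Statistical mechanics of assemblies of coupled oscillators. *J. Math. Phys.* 6.
- Hairer, Lubich and Wanner (2006). *Geometric Numerical Integration*. Springer.
- Holley (1971). The motion of a heavy particle in an infinite one dimensional gas of hard spheres. *Z. Wahrsch. Verw. Gebiete* 17.
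- Hron, Novak, Pennington and Sohl-Dickstein (2022). Wide Bayesian neural networks have a simple weight posterior. *ICML*.
- Jacot, Gabriel and Hongler (2018). Neural tangent kernel. *NeurIPS*.
- Kohn (2001). Periodic thermodynamics. *J. Stat. Phys.* 103.
- Neal (2011). MCMC using Hamiltonian dynamics. *Handbook of Markov Chain Monte Carlo*.
- Pezzetti, Favaro and Peluchetti (2025). Function-space MCMC for Bayesian wide neural networks. *AISTATS*.
- Stuart and Warren (1999). Analysis and experiments for a computational model of a heat bath. *J. Stat. Phys.* 97.
- Tiwary, Jhajharia and Banerjee (2026). Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.
- Tran and Kleppe (2025). Numerical generalized randomized Hamiltonian Monte Carlo for piecewise smooth target densities. arXiv:2504.18210.
- Yamada and Watanabe (1971). On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11.

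## A Appendix

### A.1 Proof of Lemma 3.2

We have $\nabla U=q+J^\top R$ and

$$q^{k+1}-q^k=\epsilon p^k-\tfrac{\epsilon^2}2\nabla U^k=\epsilon p^{k+1}+\tfrac{\epsilon^2}2\nabla U^{k+1}.$$

Multiplying by $J^k$ and by $J^{k+1}$ gives (2). The same identities show that the kinetic energy changes by

$$-\tfrac12(\nabla U^k+\nabla U^{k+1})\cdot(q^{k+1}-q^k)+\tfrac{\epsilon^2}8\big(|\nabla U^{k+1}|^2-|\nabla U^k|^2\big).$$

Add $U^{k+1}-U^k$ to the first term. The prior contributions cancel, and the definitions of $\xi^\pm_k$ leave $\frac12(R^k\cdot\xi_k^+-R^{k+1}\cdot\xi_k^-)$. Summing gives (3). The ReLU formulas follow from $\sigma(u)=u\sigma'(u)$. ∎

### A.2 Preliminaries for Theorem 3.1

Let $\rho^k=\frac12R^0+R^1+\dots+R^k$. We prove a stronger form of the theorem.

**Proposition A.1.** *The convergence in Theorem 3.1 holds jointly with that of $Q_\alpha^{\lfloor t/\epsilon\rfloor}$ to*

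$$-\frac{h_\alpha^2}{6\kappa_\alpha}\big(E_\alpha(t)-E_\alpha(0)\big)+\tfrac12\mathcal V_\alpha(t)+B'_\alpha(\mathcal V_\alpha(t)),$$

*where the $B'_\alpha$ are further independent Brownian motions. Moreover, $\max_{k\le K}(|R^k|+|\rho^k|)$ is tight. The quantities $\hat\Theta^k-\Theta$, $\epsilon^2J^kq^k$ and $A_\alpha^{k}-e^{-\mathrm i\theta_\alpha}A_\alpha^{k-1}$ tend to zero in probability, uniformly in $k\le K$.*

**Free and driven motion.** Put $v_{ji}=p_j^0\cdot x_i$ and $Z_j=(a_j,u^0_j,v_j)$. Define $\delta\sim\epsilon$ by $\cos\delta=1-\epsilon^2/2$, and let $t_k=k\delta$. Under the prior force alone, $u^k_{ji}$ would equal

$$\bar u^k_{ji}=u^0_{ji}\cos t_k+\frac{\epsilon}{\sin\delta}v_{ji}\sin t_k=\varsigma_{ji}r_{ji}\sin(\tau_{ji}-t_k).$$

Here $\varsigma_{ji}$ is the sign of $u^0_{ji}$, $r_{ji}>0$ is the amplitude, and $\tau_{ji}\in(0,\pi)$ is the free switching time. Let $\Lambda_j=2+|a_j|+\sum_ir_{ji}$ and $D=u-\bar u$. Summing the kicks, and then summing by parts, gives

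$$D^{k+1}_{ji}-D^k_{ji}=-\frac{\epsilon\ell a_j}{\sqrt m}\Big[\sum_{i'}G_{ii'}\sigma'(u^k_{ji'})\rho^k_{i'}+\beta^k_{ji}\Big],\tag{5}$$

$$\beta^k_{ji}=\frac{\epsilon\sqrt m}{\ell a_j}\sum_{k'\le k}D^{k'}_{ji}-\sum_{i'}G_{ii'}\sum_{k'<k}\big(\sigma'(u^{k'+1}_{ji'})-\sigma'(u^{k'}_{ji'})\big)\rho^{k'}_{i'}.$$

Write $\mathrm{TV}_k$ for total variation up to step $k$. Since $D^0=\beta^0=0$, Gronwall's lemma gives

$$\mathrm{TV}_k(\beta_{ji})\le C\big(1+\mathrm{TV}_k(\sigma'(u_j))\big)\max_{k'\le k}|\rho^{k'}|.\tag{6}$$

**Stopping.** Let $W^k=V^k-\frac12\ell^2\Theta R^k$ and $N^k=W^k+\ell^2\Theta\rho^k$. Write $\xi^{\rm s}=\xi^++\xi^-$ and $\xi^{\rm d}=\xi^+-\xi^-$. By (2),

$$N^0=V^0,\qquad N^{k+1}-N^k=\xi_k^{\rm s}-\tfrac12(F^k+F^{k+1}).\tag{7}$$

Fix a large $M$ and put $M_k=Me^{Mk\epsilon}$. Let $\nu$ be the first $k$ at which $|R^k|+|V^k|>M$, or $|N^k|>M_k$, or $k=K$. For $k<\nu$ we have $|\rho^k|\le CM_k$.

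Before $\nu$, the likelihood force on neuron $j$ is at most $CM|a_j|$, because $s\sqrt m$ is bounded below. Hence

$$\big((u^{k+1}_{ji}-u^k_{ji})/\epsilon\big)_{k<\nu}\ \text{ has supremum and total variation at most }CM\Lambda_j.\tag{8}$$

Constants $C$ never depend on $m$, $k$ or $M$. The symbols $O$ and $o$ may depend on $M$, and $m$ is taken large in terms of $M$.

**Averaging.** For an array $g=(g_k)_{k<\nu}$ we use the following terms.

- We write $g=O_*(\varepsilon)$ if $\sup_k\|g_k1_{k<\nu}\|_{L^p}=O(\varepsilon)$ for every finite $p$.
- The array is *negligible* if $\epsilon\,\mathbb E\sum_{k<\nu}|g_k|\to0$.
- It is *slow* if it is $O_*(1)$ and $g_k-g_{k-1}$ is negligible. Products of slow arrays are slow, by Hölder's inequality.
- We write $g\simeq g'$ if $\mathbb E\max_{k\le\nu}|\epsilon\sum_{k'<k}(g_{k'}-g'_{k'})|\to0$.

**Lemma A.2.** *Suppose that $\xi^\pm=O_*(\sqrt\epsilon)$, and that $(\hat\Theta-\Theta)/\epsilon$ and $\epsilon Jq$, evaluated at step $k$ or $k+1$, are slow. Put $\bar R=R+W/2$. Then $A_\alpha^{k+1}=e^{-\mathrm i\theta_\alpha}A_\alpha^k+O_*(\sqrt\epsilon)$, and for every slow $g$,*

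$$g\bar R_\alpha^2\simeq gE_\alpha,\qquad gW_\alpha^2\simeq gh_\alpha^2E_\alpha/c_\alpha^2.$$

*Every other monomial of degree one or two in $(\bar R_\alpha,W_\alpha)_\alpha$, multiplied by $g$, is $\simeq0$. In each mode,*

$$\begin{aligned}E^{k+1}-E^k&=\tfrac12\bar R\xi^{\rm d}+\tfrac{c^2}{h^2}W\xi^{\rm s}+\tfrac18(\xi^{\rm d})^2+\tfrac{c^2}{2h^2}(\xi^{\rm s})^2+\epsilon\,\mathsf e_k,\\ Q^{k+1}-Q^k&=\tfrac12\bar R\xi^{\rm d}-\tfrac14W\xi^{\rm s}+\tfrac18(\xi^{\rm d})^2-\tfrac18(\xi^{\rm s})^2+O_*(\epsilon^{3/2}),\end{aligned}\tag{9}$$

*where $\mathsf e=O_*(1)$ and $g\mathsf e\simeq0$ for every slow $g$.*

*Proof.* In each mode, $e^{-\mathrm i\theta/2}A=\bar R+\mathrm icW/h$, and (2) is equivalent to

$$e^{\mathrm i\theta/2}\Big(A^{k+1}+\frac{\mathrm iF^{k+1}}{2h}\Big)=e^{-\mathrm i\theta/2}\Big(A^k-\frac{\mathrm iF^k}{2h}\Big)+\frac{\xi^{\rm d}}2+\frac{\mathrm ic\,\xi^{\rm s}}h.$$

Since $F=O_*(\epsilon)$, the first claim follows. Taking squared moduli gives the first line of (9), with

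$$\epsilon\,\mathsf e_k=-(P^kF^k+P^{k+1}F^{k+1})/(2h)+O_*(\epsilon^{3/2}).$$

The second line follows from $R^k=\bar R-W/2$ and $R^{k+1}=\bar R+W/2+\xi^+-F^k/2$.

Let $Y$ be $gA_\alpha$, or $gA_\alpha A_{\alpha'}$, or $gA_\alpha\overline{A_{\alpha'}}$ with $\alpha\ne\alpha'$ in the last case. By (A2), there is a constant $\mathsf z\ne1$ such that $Y_k-\mathsf zY_{k-1}$ is negligible. Also $\epsilon\,\mathbb E\max_k|Y_k|=O(\sqrt\epsilon)$. Summing over $k$ gives $Y\simeq0$, which proves the claims about monomials. It also shows that $gP_\alpha$ and $gP_\alpha R_{\alpha'}$ are $\simeq0$ for all $\alpha,\alpha'$, at step $k$ or $k+1$. Hence $g\mathsf e\simeq0$. ∎

### A.3 Proof of Proposition A.1 for ReLU

We first analyze a system with independent neurons and prescribed initial residuals. We then transfer the result to the posterior.

**Step 1: A system with independent neurons.** The initial outputs and their velocities are

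$$S=(S_1,S_2)=m^{-1/2}\sum_ja_j\big(\sigma'(u^0_{ji})u^0_{ji},\ \sigma'(u^0_{ji})v_{ji}\big)_{i\le n}.$$

For fixed $\omega\in\mathbb R^{2n}$, let $\mathbb P_\omega$ be the prior law of $(a,q,p)$ tilted by $e^{\omega\cdot S}$. Under $\mathbb P_\omega$ the $Z_j$ are i.i.d., with a density bounded by a fixed Gaussian function. The tilt changes expectations of polynomially bounded functions of $Z_j$ by $O(m^{-1/2})$.

For $z=(z_1,z_2)$, let $\mathcal O^k(z)=z_1\cos t_k+z_2\frac{\epsilon}{\sin\delta}\sin t_k$. The *$z$-system* is leapfrog with the moving labels $y^k=y+\mathcal O^k(S-z)$. In this system, set

$$R^k=\frac{f^k-y^k}{s},\qquad V^k=\epsilon J^kp^k-\frac{y^{k+1}-y^{k-1}}{2s}.$$

Define $\xi^\pm$ by (4), and read $\epsilon^2J^kq^k$ as $\epsilon^2R^k+\epsilon\ell y$. Identity (2) still holds, because $\mathcal O^{k+1}-2\mathcal O^k+\mathcal O^{k-1}=-\epsilon^2\mathcal O^k$. Thus (5)–(9) apply. The true system is the case $z=S$.

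In Steps 2–4 we work under $\mathbb P_\omega$, with $z=(y+sR^0,V^0/\ell)$ for fixed vectors $R^0,V^0$.

**Step 2: Switching times stay hidden.** Let $\zeta_{ji}=|a_j|/(\sqrt m\,r_{ji})$. Call neuron $j$ *regular* if $\max_i\zeta_{ji}\le m^{-1/10}$. Each $r_{ji}$ is the norm of a two-dimensional vector, so the density bound gives

$$\mathbb E[\Lambda_j^C\zeta_{ji}]\le Cm^{-1/2},\qquad \mathbb E[\Lambda_j^C;\ j\text{ irregular}]\le Cm^{-4/5}.\tag{10}$$

For regular $j$, put $\chi^k_{ji}=-\arcsin(\varsigma_{ji}D^k_{ji}/r_{ji})$ and $b^k_{ji}=t_k+\chi^k_{ji}$. Suppose each $u_{ji}$ has switched at most once by step $k<\nu$. Then (5) and (6) give

$$|\chi^{k+1}_{ji}-\chi^k_{ji}|\le CM_k\zeta_{ji}\epsilon.\tag{11}$$

So $b_{ji}$ is increasing up to step $k+1$. Moreover,

$$\varsigma u^k=r[\sin(\tau-t_k)-\sin\chi^k]=2r\cos\tfrac{\tau-t_k+\chi^k}{2}\,\sin\tfrac{\tau-b^k}{2},$$

and the cosine is positive because $T<\pi$ and $|\chi^k|\le o(1)t_k$. By induction, (11) holds for all $k<\nu$, and $u_{ji}$ switches at most once, namely when $b^k_{ji}<\tau_{ji}\le b^{k+1}_{ji}$.

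The identity $\sigma(u^k)=\sigma'(u^0)u^k+(\varsigma u^k)_-$ now gives the key formula

$$sR^k_i+y_i=\mathcal O^k(z)_i+m^{-1/2}\sum_ja_j\big[\sigma'(u^0_{ji})D^k_{ji}+(\varsigma_{ji}u^k_{ji})_-\big].\tag{12}$$

The last term vanishes until $u_{ji}$ switches. By (5), $D^{k+1}$ depends only on $a$ and on the residuals and signs up to step $k$.

Fix $i$. Let $Y_j$ consist of $a_j$ and all the polar coordinates $(\varsigma,r,\tau)$ of neuron $j$ except $\tau_{ji}$. Let $\mathcal F^i_k$ reveal all $Y_j$, all irregular neurons, and the indices and values of those $\tau_{ji}$ whose switch has occurred by step $k\wedge\nu$.

By induction using (12) and (2), $\nu$ is a stopping time, and $R$, $V$, $Q$ and the signs up to step $k\wedge\nu$ are $\mathcal F^i_k$-measurable. On $\{k<\nu\}$, so are all the $b^{k+1}$, and so are $u^{k+1}_{ji'}$ and $\xi^\pm_{k,i'}$ for $i'\ne i$. An unrevealed $\tau_{ji}$ has only been compared with thresholds computed from earlier information. Therefore, *given $\mathcal F^i_k$, the unrevealed $\tau_{ji}$ are independent, and each has its law given $Y_j$, conditioned on $\tau_{ji}>b^k_{ji}$.*

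**Step 3: Moments of one step.** Let $\tilde\xi^\pm$ be the part of (4) that comes from regular neurons.

**Lemma A.3.**

(a) *$(\hat\Theta-\Theta)/\epsilon$ is slow, at step $k$ or $k+1$.*

(b) *$\tilde\xi^\pm=O_*(\sqrt\epsilon)$, and $\sum_{k<\nu}|\xi^\pm_k-\tilde\xi^\pm_k|=o(\sqrt\epsilon)$ in every $L^p$.*

(c) *The drift $d^\pm_{k,i}=\epsilon^{-1}\mathbb E[\tilde\xi^\pm_{k,i}\mid\mathcal F^i_k]$ satisfies $\|d^\pm_{k,i}1_{k<\nu}\|_{L^p}\le C_pM_k$, and*

$$d^\pm_{k,i}=\tfrac12\ell^2\Gamma_{ii}\rho_i^k+\text{slow}+\text{negligible}.$$

(d) *The conditional covariance of $(\tilde\xi^+_{k,i},\tilde\xi^-_{k,i})$, divided by $\epsilon$, equals $\frac{\ell^2\Gamma_{ii}}3\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ up to a negligible term.*

*Proof.* We drop the index $i$ where possible. Sums over $j$ run over regular neurons unless stated otherwise.

*Irregular neurons.* At successive switches of $u_{ji}$, its increments have opposite signs. So (8) gives $\sum_k|u^{k+1}_{ji}-u^k_{ji}|\mathbf 1^k_{ji}\le CM\Lambda_j\epsilon$. By (10) and Rosenthal's inequality, irregular neurons contribute $O(m^{-3/10})=o(\sqrt\epsilon)$ to $\sum_k|\xi_k^\pm|$ in every $L^p$. Likewise they contribute $O(m^{-4/5})=o(\epsilon)$ to $\hat\Theta$.

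*Switching rates.* Let $\phi_j(b,x)$ be the density of $\tau_j$ at $b+x$, given $Y_j$ and $\tau_j>b$. Given $Y_j$, the density of $\tau_j$ is proportional to $e^{\mathsf g}$, where $\mathsf g=\mathsf g_0+m^{-1/2}\mathsf g_1$. Both $\mathsf g_0$ and $\mathsf g_1$ are trigonometric polynomials of degree at most two with coefficients $O(\Lambda_j^2)$, and $\mathsf g_0$ does not involve $a_j$.

For $b\le T'<\pi$, it follows that $\phi_j(b,0)=(\int_b^\pi e^{\mathsf g(t)-\mathsf g(b)}dt)^{-1}\le\Lambda_j^C$. Also,

$$\partial_b\phi_j(b,0)=\phi_j(b,0)\big(\mathsf g'(b)+\phi_j(b,0)\big),\qquad \phi_j(b,x)=\phi_j(b+x,0)\,e^{-\int_b^{b+x}\phi_j(t,0)dt}.$$

Hence each derivative of $\phi_j$ is at most $\Lambda_j^C$ when $b+x\le T'$. Differentiating in the coefficient of $\mathsf g_1$ shows that each changes by at most $\Lambda_j^Cm^{-1/2}$ when $a_j$ changes sign. Call any function $g(Y_j,b)$ with these two properties *admissible*. Write $\mu^k_j=1\{\tau_j>b^k_j\}\phi_j(b^k_j,0)$ for the switching rate.

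*Comparison with free motion.* Put $I^k_j=1$ for irregular $j$. For regular $j$, put

$$I^k_j=\sum_{i'}\Big(M_k\zeta_{ji'}+1\{|\tau_{ji'}-t_k|\le CM_k\zeta_{ji'}\}\Big).$$

These variables are i.i.d. in $j$. By (10), the bound on $\phi_j$ and Rosenthal's inequality,

$$\Big\|\sum_{j=1}^m\Lambda_j^CI^k_j\Big\|_{L^p}\le C_pM_k\sqrt m.\tag{13}$$

By (11), the sum in (13) bounds the effect on each sum below of replacing $b^k$ by $t_k$ and $\sigma'(u^k)$ by $\sigma'(\bar u^k)$, and of restoring the irregular neurons. After this replacement the summands are i.i.d.

The law of large numbers therefore gives, for $|g(Y_j)|\le\Lambda_j^C$,

$$\frac1m\sum_jg(Y_j)\mu^k_j=\frac1\pi\mathbb E_\infty[g\mid\tau_i=t_k]+o(1)\tag{14}$$

in $L^2$ on $\{k<\nu\}$, uniformly in $k$. Here $\mathbb E_\infty$ refers to the untilted stationary process $\bar u(t)=u^0\cos t+v\sin t$. Under it, $\tau_i$ is uniform and independent of $(a,\varsigma_i,r_i)$, and $\mathbb E_\infty r_i^2=2G_{ii}$.

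For $i'\ne i$, we may include in (14) a factor $\sigma'(u^k_{ji'})$ or $\sigma'(u^{k+1}_{ji'})$, which becomes $\sigma'(\bar u_{i'}(t_k))$ on the right. Reflecting time about $t$ preserves $\bar u(t)$ and the law of the process, and reverses the direction of a switch at $t$. Thus

$$\mathbb E_\infty[\varsigma_i\,\sigma'(\bar u_{i'}(t))\mid\tau_i=t]=0\qquad(i'\ne i).\tag{15}$$

*Part (a).* The vector $\bar u^k_j$ has prior covariance proportional to $G$, so the free version of $\hat\Theta^k$ has prior mean $\Theta$. By (13), $\hat\Theta-\Theta=O_*(m^{-1/2})=O_*(\epsilon)$.

The increment of $\sigma'(u_{ji})$ is $-\varsigma_{ji}\mathbf 1^k_{ji}$. By the product rule, the regular part of $(\hat\Theta^{k+1}-\hat\Theta^k)/\epsilon$ is a combination of sums $(m\epsilon)^{-1}\sum_ja_j^2\varsigma_{ji}\mathbf 1^k_{ji}g_j$. Here $g_j$ is $1$, $\sigma'(u^k_{ji'})$ or $\sigma'(u^{k+1}_{ji'})$, with $i'\ne i$. Given $\mathcal F^i_k$, such a sum has variance $O_*(1/(m\epsilon))$, and its mean tends to zero by (14) and (15). This proves (a).

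*Centered sums.* For admissible $g$, let

$$\mathcal S_k(g)=m^{-1/2}\sum_ja_j\,g(Y_j,b^k_j)\,1\{\tau_j>b_j^k\}.$$

In the free version, each summand has mean $O(m^{-1/2})$, by the sign symmetry of $a_j$ under the prior. So (13) gives $\|\mathcal S_k(g)1_{k<\nu}\|_{L^p}\le C_pM_k$.

Write $\delta_j=b^{k+1}_j-b^k_j$. The increment $\mathcal S_{k+1}(g)-\mathcal S_k(g)$ has conditional variance $O_*(\epsilon)$ and conditional mean

$$m^{-1/2}\sum_ja_j1\{\tau_j>b_j^k\}\Big[g(Y_j,b_j^k+\delta_j)\Big(1-\int_0^{\delta_j}\phi_j(b_j^k,x)\,dx\Big)-g(Y_j,b_j^k)\Big].$$

Replacing $\delta_j$ by $\delta$ costs $O_*(\epsilon)$, by (11) and (13). What remains is $\epsilon\mathcal S_k(\tilde g)$ for an admissible $\tilde g$. Hence $\mathcal S_k(g)$ is slow.

*Part (c).* Suppose $\tau_j=b^k_j+x$ with $0<x\le\delta_j$. By Step 2,

$$|u_j^k|=r_j\int_0^x\cos(\chi^k_j+x')\,dx',\qquad |u_j^{k+1}|=r_j\int_0^{\delta_j-x}\cos(\chi_j^{k+1}-x')\,dx'.$$

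Since $r_j\zeta_j=|a_j|m^{-1/2}$, the following hold up to errors $o(1)\epsilon|a_j|m^{-1/2}$, with deterministic $o(1)$:

$$|u^k_j|\approx r_j\sin x,\qquad |u^{k+1}_j|\approx r_j\sin(\delta_j-x),\qquad r_j(\delta_j-\delta)\approx-\varsigma_j(D_j^{k+1}-D_j^k).\tag{16}$$

Define the admissible functions

$$g^-=\frac{r_j}{\epsilon^2}\int_0^\delta\sin x\ \phi_j(b,x)\,dx,\qquad g^+=\frac{r_j}{\epsilon^2}\int_0^\delta\sin(\delta-x)\,\phi_j(b,x)\,dx.$$

Viewed as functions of the step length, both integrals have derivative $\epsilon(\phi_j(b,0)+o(1)\Lambda_j^C)$ between $\delta$ and $\delta_j$. Combining (4), (5) and (16), we obtain

$$d^\pm_{k,i}=\ell\,\mathcal S_k(g^\pm)+\frac{\ell^2}m\sum_ja_j^2\varsigma_j\mu_j^k\Big[\sum_{i'}G_{ii'}\sigma'(u^k_{ji'})\rho^k_{i'}+\beta^k_{j}\Big]+\frac{o(1)}m\sum_j\Lambda_j^C.$$

This gives the $L^p$ bound. The first term is slow. So is the term containing $\beta$, since its expected total variation is $O(1)$ by (6). The terms with $i'\ne i$ are negligible by (14) and (15). For $i'=i$, we have $\sigma'(u^k_{ji})=1\{\varsigma_j=1\}$ whenever $\mu_j^k\ne0$. So (14) gives the coefficient $\ell^2G_{ii}/(2\pi)=\ell^2\Gamma_{ii}/2$. This proves (c).

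*Parts (b) and (d).* The summands of $\tilde\xi^\pm_{k,i}$ are conditionally independent and at most $\Lambda_j^Cm^{-1/2}$ in size. Each is nonzero with conditional probability at most $\epsilon\Lambda_j^C$. Since $m\epsilon\to\infty$, Rosenthal's inequality and (c) complete the proof of (b). By (16), the conditional covariance divided by $\epsilon$ is, up to a negligible term,

$$\frac{\ell^2}m\sum_ja_j^2r_j^2\mu_j^k\begin{pmatrix}1/3&1/6\\1/6&1/3\end{pmatrix}.$$

By (14), the average tends to $2\Gamma_{ii}$. This proves (d). ∎

**Step 4: The diffusion limit.** Lemma A.3 verifies the hypotheses of Lemma A.2. Let $X^k=(E^k_\alpha,Q^k_\alpha)_\alpha$. Let $\Psi$ have bounded derivatives of orders one to three, and let $\Xi$ be a bounded function of $X^0,\dots,X^{k_1}$. We compute

$$\mathbb E\Big[\Xi\sum_{k_1\le k<k_2\wedge\nu}\big(\Psi(X^{k+1})-\Psi(X^k)\big)\Big]$$

by a second-order Taylor expansion using (9).

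The first two derivatives of $\Psi$ at $X^k$ are slow, and the remainder is $O_*(\epsilon^{3/2})$ per step. By Lemma A.3(b), we may replace $\xi$ by $\tilde\xi$. Its coefficients are $\mathcal F^i_k$-measurable for every $i$, so we may condition each term containing $\tilde\xi_{k,i}$ on $\mathcal F^i_k$. Products with $i\ne i'$ then become $O_*(\epsilon^{3/2})$, because $\tilde\xi_{k,i'}$ is $\mathcal F^i_k$-measurable.

We have $\ell^2\rho=\Theta^{-1}(N-W)$, and $N$ is slow by (7). Lemma A.3 thus gives the following rates per unit time.

- The mean of $\xi^{\rm s}$ is $-\Gamma\Theta^{-1}W$ plus a slow term, and the mean of $\xi^{\rm d}$ is slow.
- Their covariances are $2\ell^2\Gamma$ and $\frac23\ell^2\Gamma$, and they are uncorrelated.

Lemma A.2 removes the slow means and all terms that couple different modes. Since $\ell^2e_\alpha^\top\Gamma e_\alpha=\gamma_\alpha h_\alpha^2$, the expectation above equals

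$$\mathbb E\Big[\Xi\,\epsilon\sum_{k_1\le k<k_2\wedge\nu}\mathcal L\Psi(X^k)\Big]+o(1).\tag{17}$$

Here $\mathcal L$ is the sum over modes of the diffusion generators with these coefficients:

| | Drift | Covariance with $E$ | Covariance with $Q$ |
|---|---|---|---|
| $E$ | $\gamma(h^2/12+c^2-E)$ | $\gamma E(h^2/6+2c^2)$ | $-\gamma Eh^2/3$ |
| $Q$ | $\gamma h^2\big(E/(4c^2)-1/6\big)$ | $-\gamma Eh^2/3$ | $\gamma E\big(h^2/6+h^4/(8c^2)\big)$ |

As $h^2/12+c^2=\kappa$, the first row gives (1). The combination $Q+h^2E/(6\kappa)$ has zero covariation with $E$. Its variance rate is $\gamma h^2E/(6c^2\kappa)$, and its drift is half of that. This is the process in Proposition A.1. Its martingale problem is well posed, since (1) has pathwise uniqueness (Yamada and Watanabe, 1971).

It remains to remove the stopping and prove tightness. Taking $\Psi=\sum_\alpha E_\alpha$ in (17) gives

$$\mathbb P(|R^\nu|+|V^\nu|>M)\le C/M^2+o(1).$$

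In (7), we have $(F^k+F^{k+1})/(2\epsilon)\simeq\ell y$. The martingale part of each coordinate of $\sum_k\tilde\xi^{\rm s}_k$ has second moment at most $C+o(1)$, by Lemma A.3(d). For the drift $d=d^++d^-$ and $k\le\nu$, Cauchy–Schwarz gives

$$\epsilon\sum_{k'<k}|d_{k'}|\le\frac{M_k}{\sqrt{2M}}\Big(\epsilon\sum_{k'<\nu}\frac{|d_{k'}|^2}{M_{k'}^2}\Big)^{1/2}.$$

The last factor has $L^2$ norm at most $C$, by Lemma A.3(c). Doob's and Markov's inequalities now give $\mathbb P(|N^\nu|>M_\nu)\le C/M+o(1)$. Thus neither barrier is crossed, except with probability $C/M+o(1)$.

Apart from the irregular terms, whose total vanishes, the increments of the stopped $X$ consist of $n$ martingale differences of size $O_*(\sqrt\epsilon)$ and a term $O_*(\epsilon)$. Burkholder's inequality and Kolmogorov's criterion give tightness with continuous limits. Letting $M\to\infty$, (17) identifies the limit. The uniform statements in Proposition A.1 follow from the $O_*$ bounds, a large $p$ and a union bound over $k$.

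**Step 5: Transfer to the posterior.** Passing to a subsequence, assume $y\to y_\infty$. Let $\Psi_m\in[0,1]$ be a function of the record $(R^k,V^k,Q^k,\hat\Theta^k)_{k\le K}$. Suppose that, in the $z$-system, $\mathbb E_\omega\Psi_m\to\psi(R^0,V^0)$ for every $\omega$ and every fixed $(R^0,V^0)$. We claim that the posterior mean of $\Psi_m$ converges to the mean of $\psi$ under $\mathcal N(0,I)\otimes\mathcal N(0,\ell^2\Theta)$.

This claim and Step 4 prove the proposition. For its tightness statement, apply the claim to the indicator that the maximum exceeds an arbitrary sequence tending to infinity.

Since $T<\pi$, there is a fixed ball $\mathcal B\subset\mathbb R^{2n}$ such that $(u^0_j,v_j)\in\mathcal B$ implies $\bar u^k_{ji}>1$ for all $i$ and $k\le K$. Call $j$ a *reserve* neuron if $(u_j^0,v_j)\in\mathcal B$ and $a_j\in[1,2]$. For a small $c_0>0$, there are at least $c_0m$ reserve neurons, except with exponentially small probability.

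Let $\mathcal G$ be the event that this holds and that $|D^k_{ji}|<1$ for all reserve $j$, all $i$ and all $k\le K$. By Steps 2 and 4, $\mathbb P_\omega(\mathcal G)\to1$. On $\mathcal G$, reserve neurons never switch. So by (12), for fixed $z$, the variable $\Psi_m1_{\mathcal G}$ does not depend on their positions in $\mathcal B$.

Under $\mathbb P_0$, condition on everything except these positions. They are i.i.d. with a density of bounded variation, so their characteristic function has modulus at most $(1+c_1|\cdot|^2)^{-1/2}$ for some $c_1>0$. When there are at least $c_0m$ of them, the conditional characteristic function of $S$ has modulus at most $(1+c_1|\cdot|^2/m)^{-c_0m/2}$. By Fourier inversion, $S$ and $S_1$ then have conditional densities that are bounded and Lipschitz, uniformly in $m$.

It follows that, in the $z$-system, the measure $\mathbb E_0[\Psi_m1_{\mathcal G};S\in dz']$ has a density $\mathsf f_m(z,z')$ that is uniformly Lipschitz in $z'$. Its Laplace transform is

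$$\mathbb E_\omega[\Psi_m1_{\mathcal G}]\ \mathbb E_0e^{\omega\cdot S}.$$

This converges to $\psi$ times the Laplace transform of $\mathcal N(0,\Sigma)\otimes\mathcal N(0,\Theta)$, where $\Sigma=\mathbb E[\sigma(u)\sigma(u)^\top]$. The matrix $\Sigma$ is positive definite because $u$ has full support. Writing $\mathsf n$ for Gaussian densities, weak convergence and equicontinuity give

$$\mathsf f_m(z,z)\to\psi(R^0,V^0)\,\mathsf n_\Sigma(y_\infty)\,\mathsf n_\Theta(V^0/\ell).$$

Let $\mathsf w(z_1)=e^{-|z_1-y|^2/(2s^2)}$ be the likelihood. The same argument for $S_1$ alone gives

$$s^{-n}\,\mathbb E_0\mathsf w(S_1)\to(2\pi)^{n/2}\,\mathsf n_\Sigma(y_\infty),\tag{18}$$

since exponentially small probabilities are $o(s^n)$. For the true system, integrating over the reserve positions yields

$$\mathbb E_0[\mathsf w(S_1)\Psi_m]\ge\int\mathsf w(z_1)\,\mathsf f_m(z,z)\,dz.$$

Substitute $z=(y+sR^0,V^0/\ell)$, apply Fatou's lemma, and divide by (18). This gives the claimed limit as a lower bound. Applying it to $1-\Psi_m$ gives the upper bound. ∎

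### A.4 Proof of Proposition A.1 for smooth activations

Here we work directly under the posterior. Let $\hat\Sigma=m^{-1}\sum_j\sigma(u^0_j)\sigma(u^0_j)^\top$. Relative to the prior, $q$ has density proportional to $\mathsf n_{\hat\Sigma+s^2I}(y)$, and the normalizing constant is bounded below by the law of large numbers. The event $\hat\Sigma\not\succeq\Sigma/2$ has exponentially small prior probability, and the density is $O(s^{-n})$. We may therefore discard this event, after which the density is bounded.

Given $q$, Gaussian conditioning represents the output weights as

$$a_j=\tilde a_j+m^{-1/2}\sigma(u^0_j)\cdot\mathbf c,\qquad \mathbf c=(\hat\Sigma+s^2I)^{-1}\Big(y-m^{-1/2}\sum_j\tilde a_j\sigma(u_j^0)-s\mathbf n\Big),$$

where $\tilde a$ and $\mathbf n$ are independent standard normal vectors. All moments of $\mathbf c$ are bounded. We have $R^0=-\mathbf n-s\mathbf c$, and $V^0$ is conditionally $\mathcal N(0,\ell^2\hat\Theta^0)$. This gives the initial law. The representation also shows that

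$$m^{-1/2}\sum_j\big[g(Z_j,t_k)-\mathbb E_0g(Z_j,t_k)\big]\tag{19}$$

is slow whenever $g$ is smooth with polynomially bounded derivatives. Indeed, it is $O_*(1)$, and so is its difference quotient in $k$.

By (5), (6) and (8), $D_j^k$ and its difference quotient are $O(\Lambda_j^2m^{-1/2})$. Thus $\mathrm{TV}_k(\sigma'(u_j))\le C\Lambda_j^2$ for large $m$. A second application of (6) bounds both by $M_k\Lambda_j^Cm^{-1/2}$.

Taylor's formula gives

$$\frac{\xi^\pm_{k,i}}\epsilon=\frac{\ell}{\sqrt m}\sum_ja_j\,g^\pm\Big(u^k_{ji},\frac{u^{k+1}_{ji}-u^k_{ji}}\epsilon\Big),\qquad g^+(u,v)=v^2\int_0^1(1-x)\sigma''(u+x\epsilon v)\,dx,$$

and $g^-$ has the weight $x$ in place of $1-x$. Expand $\xi^\pm/\epsilon$, $\epsilon Jq$ and $(\hat\Theta-\Theta)/\epsilon$ to first order around the free motion, using (5). There are four kinds of terms.

- The zeroth-order terms are bounded multiples of (19), up to a deterministic $O(\epsilon)$.
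- The remainders are $O_*(m^{-1/2})$.
- The first-order terms containing $D$ or $\beta$ are averages over $j$ with expected total variation $O(1)$.
- The first-order terms containing $\rho_{i'}$ have coefficients that converge in every $L^p$ to multiples of $\mathbb E_0[v_i\,\sigma''(u_i)\sigma'(u_{i'})]=0$.

So all these arrays are slow, and they have $L^2$ norm at most $CM_k$ on $\{k<\nu\}$. Lemma A.2 now shows that the increments of $E_\alpha$ and $Q_\alpha$, divided by $\epsilon$, are $\simeq0$. Both processes are therefore asymptotically constant up to $\nu$. The stopping is removed as in Step 4, with no martingale part and with the $\epsilon Jq$ terms included in the drift $d$. The uniform statements follow as before. ∎

### A.5 Proof of Theorem 3.3

We have

$$\epsilon^2|\nabla U|^2=\epsilon^2|q|^2+2R\cdot\epsilon^2Jq+\ell^2R\cdot\hat\Theta R.$$

We first show that the change in $\epsilon^2|q|^2$ vanishes. The posterior has density $O(s^{-n})=O(m^{n/2})$ relative to the prior, so events of prior probability $o(m^{-n/2})$ can be discarded. Let $\bar q^k$ be the free trajectory. By Bernstein's inequality, we may assume that for all $k\le K$,

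$$\big||\bar q^k|^2-|q^0|^2\big|\le C\big(\sqrt{m\log m}+m\epsilon^2\big),\qquad |a|^2+|\bar q^k|^2\le Cm.$$

We may also assume that all initial coordinates are $O(\sqrt{\log m})$ and, for ReLU, that at most $m^{1/4}$ neurons are irregular.

The vector $w_j^k-\bar w_j^k$ lies in the span of the inputs, so its norm is at most $C|D^k_j|$. By Proposition A.1 and the bounds on $D$, the sum $\sum_j|D_j^k|^2$ is bounded in probability. Here the sum is over all neurons in the smooth case and over regular neurons for ReLU. By (8), each irregular neuron changes $|q|^2$ by $O(\log m)$. Hence $|q^L|^2-|\bar q^L|^2$ is $O(\sqrt m)$ in probability, and (A3) gives $\epsilon^2(|q^L|^2-|q^0|^2)\to0$.

By (3) and Proposition A.1, it follows that, in probability,

$$\Delta H=\sum_\alpha\Big(Q_\alpha^L+\frac{h_\alpha^2}8\big[(R^L_\alpha)^2-(R^0_\alpha)^2\big]\Big)+o(1).$$

To identify the final phases, let $\mathcal X$ consist of $A^0$ and the whole path of $(E,Q)$. The laws of $(\mathcal X,A^L)$ and $(\mathcal X,A^{L+1})$ differ by $o(1)$ in total variation. Also $A_\alpha^{L+1}=e^{-\mathrm i\theta_\alpha}A^L_\alpha+o(1)$ in probability. Every subsequential limit is therefore invariant under this rotation of the final amplitudes. By Kronecker's theorem, the powers of the rotation are dense in the $n$-torus. So the final phases are independent, uniform, and independent of the limit of $\mathcal X$.

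The theorem now follows from Proposition A.1 and the identity

$$\frac{h^2}8R^2-\frac{h^2}{6\kappa}E=\frac{h^2}{24\kappa}(R^2-2P^2).\qquad∎$$

### A.6 Proof of Proposition 3.4

**(a)** We have $\operatorname{acc}(\ell)\le\mathbb Ee^{-\Delta_\infty/2}$, and the right side factors over modes. Fix a mode. Let $\Pi$ be the standard normal law of $(R,P)$, and let $\tilde\Pi$ have density proportional to $e^{-E/\kappa}$. Then

$$\frac{h^2}{24\kappa}(R^2-2P^2)=\frac{R^2+P^2}2-\frac E\kappa=-\log\frac{d\Pi}{d\tilde\Pi}+\text{const}.$$

Let $g(E)$ be the average of $\sqrt{d\Pi/d\tilde\Pi}$ over the phase of $A$. The factor for this mode is $\langle g,\mathsf P_Tg\rangle_{\tilde\Pi}$, where

$$\mathsf P_Tg(E_0)=\mathbb E_{E_0}\big[e^{-\mathcal V_\alpha(T)/8}g(E(T))\big].$$

The diffusion (1) is reversible for the exponential law with mean $\kappa$, so $\mathsf P_T$ is symmetric. Let $x=\frac12(\sqrt\kappa/c-1)$, which solves $x+x^2=h^2/(48c^2)$. Applying the generator shows that $e^{-xE/\kappa}$ is a positive eigenfunction of $\mathsf P_T$, with eigenvalue $e^{-\gamma xT}$. By Schur's test, $\|\mathsf P_T\|\le e^{-\gamma xT}$. Also $x\ge h^2/48$, because

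$$\kappa/c^2\ge1+h^2/12+h^4/48\ge(1+h^2/24)^2.$$

Next, $\|g\|^2$ is the mean Hellinger affinity between $\mathcal N(0,\operatorname{diag}(c^2,1))$ and its rotation by a uniform angle $\varphi$. Using $(1+t)^{-1/2}\le1-t/3$ on $[0,1/4]$,

$$\|g\|^2=\mathbb E\Big(1+\frac{h^4\sin^2\varphi}{64c^2}\Big)^{-1/2}\le\mathbb E\Big(1+\frac{h^4\sin^2\varphi}{64}\Big)^{-1/2}\le1-\frac{h^4}{384}.$$

Multiply over modes, and use $\sum_\alpha h_\alpha^4=\ell^4\operatorname{tr}\Theta^2$ and $\sum_\alpha\gamma_\alpha h_\alpha^2=\ell^2\operatorname{tr}\Gamma$.

**(b)** Let $\eta=\ell^4\operatorname{tr}\Theta^2+T\ell^2\operatorname{tr}\Gamma$. We may assume $\eta\le1$, so every $h_\alpha\le1$. By (1), $\mathbb EE_\alpha(t)=1+O(h_\alpha^2)$ and $\mathbb EE_\alpha(t)^2\le C$. Thus $\mathbb E\mathcal V\le C\eta$. The boundary terms in $\Delta_\infty$ are independent across modes, with variance $O(h_\alpha^4)$ and mean

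$$\frac{h_\alpha^2}{24\kappa_\alpha}\big[(c_\alpha^{-2}-2)\,\mathbb EE_\alpha(T)+1\big]=O(h_\alpha^4).$$

Hence $1-\operatorname{acc}(\ell)\le\mathbb E|\Delta_\infty|\le C\sqrt\eta$.

**(c)** The estimates in (b) show that the sum of the boundary terms tends to zero and that $\mathbb E\mathcal V\to v$. The covariance of $E_\alpha(t)$ and $E_\alpha(t')$ is at most $Ce^{-\gamma_\alpha|t-t'|}$, so

$$\operatorname{Var}\mathcal V\le CT\sum_\alpha\gamma_\alpha h_\alpha^4\le CT\ell^2\operatorname{tr}\Gamma\,\max_\alpha h_\alpha^2\to0.$$

Therefore $\Delta_\infty$ converges in law to $\mathcal N(v/2,v)$, for which the mean acceptance probability is $2\Phi(-\sqrt v/2)$. ∎
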